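\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ak}{\alpha_k^{(\ell)}}

\title{Limited-Memory LRSGA: A Short Proof of Local Linear Convergence to Stable Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Foglia, Pisani and Colao that Limited-Memory Low-Rank Symplectic Gradient Adjustment (LM-LRSGA) converges linearly near a stable Nash equilibrium. The skew correction is a polynomial in normalized curvature pairs, so it is bounded by compactness, and expanding one square then proves the theorem. The proof requires no spectral analysis, no comparison with the exact symplectic correction and no second-order Taylor estimate. It works under weaker smoothness assumptions, on a ball that does not depend on the history length or on the stepsizes. A separate estimate gives an explicit range of stepsizes that contains the known one.
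\end{abstract}

\section{Introduction}

Many learning problems, GAN training among them, are games in which each player minimizes its own differentiable loss. When all players follow their gradients at once, the antisymmetric part of the game Hessian makes the iterates rotate around an equilibrium. Symplectic Gradient Adjustment (SGA) \cite{sga} compensates for this with a skew-symmetric correction made of mixed second derivatives. LRSGA \cite{lrsga} estimates those derivatives by Broyden updates \cite{broyden}, and LM-LRSGA \cite{lm} rebuilds the estimates from the last $\ell$ steps only, in the manner of L-BFGS \cite{lbfgs}.

The main theoretical result on LM-LRSGA is its local linear convergence, due to Foglia, Pisani and Colao \cite[Theorem~5.3]{lm}. Their proof freezes the correction and linearizes the resulting map. A commutator identity gives a lower bound for the symmetric part of the corrected game Hessian (Lemma~3.1, Proposition~3.2 and Corollary~3.3 there). Estimates for the secant matrices, with a block-norm identity from \cite{lrsga}, control the distance to the exact correction (Lemma~5.1 and Corollary~5.2). The linearized maps are then shown to contract uniformly, and a quadratic Taylor remainder is absorbed. The only later treatment known to us, the multi-player extension in \cite[Appendix~A]{multi}, takes the same route with a further block estimate.

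This paper proves the theorem from two observations. First, the correction is bounded because it is a polynomial in bounded variables. Second, a bounded correction with a small weight is a small relative error in the game gradient. Such an error does not stop a gradient step from moving closer to the equilibrium, and this can be checked directly on the nonlinear iteration. We use none of the auxiliary results listed above.

The tools are classical. The expansion of the squared distance goes back to Zarantonello \cite{zarantonello}; it is part of the framework for SGA in \cite[Proposition~4.4]{lrsga}, and \cite{lm} applies it to the linearized map. Inequality \eqref{eq:ball} below is a local form of quasi-strong monotonicity \cite{loizou}. The tolerance of gradient methods to relative errors is familiar in minimization \cite{polyak,hallak}. Basing a convergence proof on uniform bounds for limited-memory matrices is an idea of \cite{lbfgs}, and the boundedness of the LM-LRSGA correction was first shown in \cite{lm}. Our contribution is the shorter argument, together with the sharper constants of Section~\ref{sec:explicit}.

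Section~\ref{sec:prelim} fixes the notation and defines the method. Section~\ref{sec:conv} contains the whole proof. Section~\ref{sec:explicit}, on which the proof does not depend, derives explicit stepsizes and compares them with those of \cite{lm}. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Mathematical Framework}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B_r(w)$ for the ball with center $w$ and radius $r$. Let $\Omega\subset\R^{m+n}$ be open and write $w=(x,y)$. One player minimizes $f(w)$ over $x\in\R^m$, and the other minimizes $g(w)$ over $y\in\R^n$. The game gradient is
\[
F(w)=\bigl(\partial_x f(w),\,\partial_y g(w)\bigr).
\]
Our standing assumption is that $\partial_x f$ and $\partial_y g$ exist and have Lipschitz constants $L_x,L_y>0$ on $\Omega$. Then $F$ has Lipschitz constant $L:=L_x+L_y$.

Following \cite[Section~2]{lm}, we call a Nash equilibrium $w^*\in\Omega$ \emph{stable} if $H^*:=DF(w^*)$ exists and
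\begin{equation}\label{eq:stable}
F(w^*)=0,\qquad S^*:=\tfrac12\bigl(H^*+H^{*\top}\bigr)\succ0 .
\end{equation}
In \cite{lm} it is also assumed that $\Omega$ is convex and that $f,g\in C^3(\Omega,\R)$. We need neither assumption.

Fix a history length $\ell\ge1$ and parameters $\varepsilon_x,\varepsilon_y\ge0$. Consecutive iterates define the step $s_t=(s_t^x,s_t^y):=w_{t+1}-w_t$ and the differences
\[
y_t^f:=\partial_xf(w_{t+1})-\partial_xf(w_t)-\varepsilon_xs_t^x,
\qquad
y_t^g:=\partial_yg(w_{t+1})-\partial_yg(w_t)-\varepsilon_ys_t^y .
\]
Put $p_t:=\|s_t\|^{-2}$, or $p_t:=0$ if $s_t=0$. The \emph{secant update of index $t$} acts on $M\in\R^{m\times n}$ and $N\in\R^{n\times m}$ by
\begin{equation}\label{eq:update}
M\leftarrow M+p_t\,(y_t^f-Ms_t^y)(s_t^y)^\top,
\qquad
N\leftarrow N+p_t\,(y_t^g-Ns_t^x)(s_t^x)^\top .
\end{equation}
At iteration $k$ the memory holds $j:=\min\{k,\ell\}$ steps. Start from zero matrices and, if $j\ge1$, apply the update of index $k-j$; this produces the rank-one bases $H_0^k$ of \cite[Section~4.1]{lm}. Then apply the updates of indices $k-j,\dots,k-1$ in this order. The results $M_k^{(\ell)}$ and $N_k^{(\ell)}$ are the matrices represented by the two-loop recursions of \cite{lm}. With stepsizes $\eta,\tau>0$, the LM-LRSGA iteration is
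\begin{equation}\label{eq:method}
w_{k+1}=w_k-\eta\bigl(I-\tau\ak\bigr)F(w_k),
\qquad
\ak:=\frac12
\begin{pmatrix}
0&M_k^{(\ell)}-(N_k^{(\ell)})^\top\\[2pt]
N_k^{(\ell)}-(M_k^{(\ell)})^\top&0
\end{pmatrix}.
\end{equation}
The cases $s_t=0$ and $k<\ell$ are left implicit in \cite{lm}. Remark~\ref{rem:conventions} shows that our conventions for them do not affect the result.

\section{On the local convergence of LM-LRSGA}
\label{sec:conv}

We first bound the correction.

\begin{lemma}\label{lem:bounded}
There is a constant $C>0$, independent of $k$, $\eta$, $\tau$ and the iterates, such that $\|\ak\|\le C$ whenever $w_0,\dots,w_k\in\Omega$.
\end{lemma}

\begin{proof}
Let a hat denote multiplication by $\sqrt{p_t}$. The Lipschitz assumption confines the normalized vectors to the compact set
\begin{equation}\label{eq:compact}
\|\hat s_t\|\le1,\qquad
\|\hat y_t^f\|\le L_x+\varepsilon_x,\qquad
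\|\hat y_t^g\|\le L_y+\varepsilon_y .
\end{equation}
In these variables \eqref{eq:update} involves no division:
\begin{equation}\label{eq:normalized}
M\leftarrow M+(\hat y_t^f-M\hat s_t^y)(\hat s_t^y)^\top,
\qquad
N\leftarrow N+(\hat y_t^g-N\hat s_t^x)(\hat s_t^x)^\top .
\end{equation}
Hence $\ak$ is a matrix-valued polynomial in the normalized vectors of the $j$ stored steps, and the polynomial depends only on $j\in\{0,\dots,\ell\}$. These finitely many polynomials are bounded when their arguments satisfy \eqref{eq:compact}.
\end{proof}

We can now prove the convergence theorem. It contains \cite[Theorem~5.3]{lm}, with $r(\ell)=r$ for every $\ell$.

\begin{theorem}\label{thm:main}
Let $\partial_xf$ and $\partial_yg$ be Lipschitz on the open set $\Omega$, and let $w^*\in\Omega$ be a stable Nash equilibrium. There are a radius $r>0$ and, for each $\ell\ge1$, thresholds $\bar\tau(\ell),\bar\eta(\ell)>0$ with the following property. For all $0<\tau<\bar\tau(\ell)$ and $0<\eta<\bar\eta(\ell)$ there is $q\in(0,1)$ such that, for every $w_0\in B_r(w^*)$:
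\begin{enumerate}
\item the iterates \eqref{eq:method} are well defined and stay in $B_r(w^*)$;
\item $\|w_k-w^*\|\le q^k\,\|w_0-w^*\|$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $w^*=0$, and put $\mu:=\frac12\lambda_{\min}(S^*)>0$. Since $F(w)=H^*w+o(\|w\|)$ and $\langle H^*w,w\rangle\ge2\mu\|w\|^2$, there is a ball $B_r(0)\subset\Omega$ on which
\begin{equation}\label{eq:ball}
\langle F(w),w\rangle\ge\mu\|w\|^2 .
\end{equation}
We also have $\|F(w)\|\le L\|w\|$, so $\mu\le L$. With $C$ from Lemma~\ref{lem:bounded}, set
\[
\bar\tau(\ell):=\frac{\mu}{2CL},\qquad
\bar\eta(\ell):=\frac{\mu}{4L^2},\qquad
q:=\sqrt{1-\eta\mu+4\eta^2L^2}.
\]
For $0<\eta<\bar\eta(\ell)$ we have $4\eta^2L^2<\eta\mu<1$, so $q\in(0,1)$.

Suppose that $w_0,\dots,w_k\in B_r(0)$. Then $d:=(I-\tau\ak)F(w_k)$ is defined, and
\[
\|d-F(w_k)\|\le\tau CL\|w_k\|\le\tfrac{\mu}{2}\|w_k\| .
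\]
Therefore $\langle d,w_k\rangle\ge\frac\mu2\|w_k\|^2$ by \eqref{eq:ball}, and $\|d\|\le2L\|w_k\|$. It follows that
\begin{equation}\label{eq:square}
\|w_{k+1}\|^2=\|w_k\|^2-2\eta\langle d,w_k\rangle+\eta^2\|d\|^2\le q^2\|w_k\|^2 .
\end{equation}
In particular $w_{k+1}\in B_r(0)$, and both claims follow by induction.
\end{proof}

The proof in \cite{lm} selects $\bar\eta$ after $\tau$, and the radius after both stepsizes. Here the radius and the two thresholds are fixed in advance, and only $\bar\tau$ depends on $\ell$. Any ball in $\Omega$ centered at $w^*$ on which \eqref{eq:ball} holds for some $\mu>0$ can be used. In particular, the convergence is global when $\Omega=\R^{m+n}$ and $F$ is strongly monotone.

\begin{remark}[Conventions and variants]\label{rem:conventions}
In the proof, $\eta\|d\|\le\frac12\|w_k\|$. Thus $w_k\ne0$ implies $0<\|w_{k+1}\|<\|w_k\|$, and a zero step occurs only for the constant sequence started at $w^*$.

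The theorem uses the correction only through Lemma~\ref{lem:bounded}. One may omit the correction until the memory is full, initialize with matrices from a fixed bounded set, or build the base from step $k-\ell-1$ as in \cite[Remark~4.2]{lm}. Each choice only changes the polynomials in the lemma or adds bounded variables. The proof also applies to the multi-player method of \cite{multi} when the game gradient is Lipschitz and \eqref{eq:stable} holds. Indeed, its correction is linear in matrices obtained from zero by at most $\ell+1$ updates of the form $M\leftarrow M+(\hat y-M\hat s)\hat s^\top$, with $\hat s$ and $\hat y$ bounded.
\end{remark}

\begin{remark}[The stability assumption]
In \cite{lrsga}, stability means only that $H^*$ is invertible and $S^*\succeq0$. The theorem is false under that weaker condition. For $f=-g=xy$ on $\R^2$ we have $\langle F(w),w\rangle=0$ and $\|F(w)\|=\|w\|$, while $\|d\|\ge\|F(w_k)\|$ because $\ak$ is skew-symmetric. The identity in \eqref{eq:square} gives $\|w_{k+1}\|^2\ge(1-2\eta\tau C+\eta^2)\|w_k\|^2$. So the iterates diverge whenever $w_0\neq0$ and $\tau<\eta/(2C)$.
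\end{remark}

\section{Explicit stepsize bounds}
\label{sec:explicit}

The statement of \cite[Theorem~5.3]{lm} asserts only that thresholds exist, but its proof provides values for them. In this section we check that the direct argument loses none of those stepsizes. We begin with an explicit constant for Lemma~\ref{lem:bounded}.

\begin{lemma}\label{lem:explicit}
Lemma~\ref{lem:bounded} holds with $C=\frac12\sqrt{\ell+1}\,(L_x+\varepsilon_x+L_y+\varepsilon_y)$.
\end{lemma}

\begin{proof}
Each update in \eqref{eq:normalized} has the form $M_+=M(I-vv^\top)+zv^\top$ with $\|v\|\le1$. For a unit vector $a$, put $b:=v^\top a$. Then $M_+a=M(a-bv)+bz$ and
\[
\|a-bv\|^2+b^2=1-(1-\|v\|^2)\,b^2\le1 .
\]
The triangle and Cauchy--Schwarz inequalities give $\|M_+\|^2\le\|M\|^2+\|z\|^2$. At most $\ell+1$ updates are applied to the zero matrix, so \eqref{eq:compact} yields
\[
\|M_k^{(\ell)}\|\le\sqrt{\ell+1}\,(L_x+\varepsilon_x),\qquad
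\|N_k^{(\ell)}\|\le\sqrt{\ell+1}\,(L_y+\varepsilon_y).
\]
The upper right block $P$ of $\ak$ therefore has norm at most $C$. For $w=(x,y)$ we conclude that $\|\ak w\|^2=\|Py\|^2+\|P^\top x\|^2\le C^2\|w\|^2$.
\end{proof}

Repeating the proof of Theorem~\ref{thm:main} without rounding the constants gives the following range.

\begin{proposition}\label{prop:range}
Under the hypotheses of Theorem~\ref{thm:main}, let $\lambda:=\lambda_{\min}(S^*)$ and $h:=\|H^*\|$, and take $C$ from Lemma~\ref{lem:explicit}. Suppose that $\eta,\tau>0$ and $q\in(0,1)$ satisfy
\[
\theta:=1-2\eta(\lambda-\tau Ch)+\eta^2(1+\tau C)^2h^2<q^2 .
\]
Then both conclusions of Theorem~\ref{thm:main} hold for some radius $r>0$, which may now depend on $C$, $\eta$, $\tau$ and $q$.
\end{proposition}

\begin{proof}
Take $w^*=0$. Choose $\mu<\lambda$ and $\Lambda>h$ so that the inequality persists with $(\mu,\Lambda)$ in place of $(\lambda,h)$. By differentiability at $0$, both \eqref{eq:ball} and $\|F(w)\|\le\Lambda\|w\|$ hold on some ball $B_r(0)\subset\Omega$. If $w_0,\dots,w_k$ lie in this ball, then $d:=(I-\tau\ak)F(w_k)$ satisfies
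\[
\langle d,w_k\rangle\ge(\mu-\tau C\Lambda)\|w_k\|^2,\qquad
\|d\|\le(1+\tau C)\Lambda\|w_k\| .
\]
Hence \eqref{eq:square} holds, and induction completes the proof.
\end{proof}

For the comparison, put $A^*:=H^*-S^*$. The argument in \cite{lm} bounds the correction by $C_\alpha=\sqrt{\ell+1}\,C$, and its spectral analysis supplies the coercivity constant
\[
c=\lambda-\tfrac\tau2\|S^*A^*-A^*S^*\|-\tau\bigl(\|S^*\|+\|A^*\|\bigr)\bigl(C_\alpha+\|A^*\|\bigr).
\]
It admits the stepsizes for which $\theta_0:=1-2\eta c+\eta^2(1+\tau C_\alpha)^2h^2<1$. For these it gives the rate $(1+\sqrt{\theta_0})/2$, on a ball that depends on the stepsizes. Since $C\le C_\alpha$ and $h\le\|S^*\|+\|A^*\|$, we have
\[
c\le\lambda-\tau C_\alpha h\le\lambda-\tau Ch,
\qquad\text{and hence}\qquad \theta\le\theta_0 .
\]
Proposition~\ref{prop:range} thus covers every such pair $(\eta,\tau)$, with a rate at least as good. Moreover, $c>0$ forces $\tau<\lambda/(C_\alpha h)$, whereas the proposition admits every $\tau<\lambda/(Ch)$ when $\eta$ is small. The admissible interval for $\tau$ is therefore longer by a factor of at least $\sqrt{\ell+1}$.

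\section{Conclusions}
\label{sec:concl}

The local linear convergence of LM-LRSGA follows from a compactness bound on the correction and one expansion of the squared distance. Besides shortening the proof, this approach (i) replaces $C^3$ regularity by differentiability of the Lipschitz game gradient at the equilibrium; (ii) gives a radius independent of the history length and the stepsizes; and (iii) covers the multi-player method with no further estimate.

The proof of Theorem~\ref{thm:main} uses neither the skew-symmetry of the correction nor its accuracy as an approximation of $A^*$. The theorem thus says that a small correction preserves the convergence of simultaneous gradient descent. Showing that the limited-memory correction accelerates convergence would require information on its direction, and is a natural subject for further work. We have not considered the stochastic and moving-average variants, which also lie outside \cite[Theorem~5.3]{lm}.

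\end{document}
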